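# The Price of Shot Robustness in Few-Shot Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

A Prototypical Network trained with one number of shots tends to lose accuracy when tested with another. Cao, Law and Fidler reduced this loss with a linear transformation, which raises the question of whether some embedding removes it. We show that in general none does. For Gaussian classes we prove a trade-off valid for every measurable embedding, of any dimension: a small error near $K$ shots forces a large area under the learning curve below $K$. For power-law spectra we find the optimal trade-off, with the exact leading constant for the ranking error, and show that a linear projection attains it. If infinitely many directions are informative, the excess error of a fixed embedding cannot decay essentially faster than $1/\log k$. This holds even when embeddings tuned to the shot number $k$ have stretched-exponentially small error. We then construct a randomized transformation that attains this rate for power-law spectra, up to powers of $\log\log k$. It also gives a single embedding that is Bayes consistent for every task distribution.

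## 1 Introduction

A person who learns a category from one example keeps improving when shown ten or a thousand, without being told in advance how many will come. A deployed few-shot classifier should do the same. Prototypical Networks (ProtoNets; Snell et al., 2017) seem well suited to this. They embed the $k$ support examples of each class, average them, and assign a query to the nearest average, so one network accepts any $k$.

In practice, the embedding becomes specialized to the shot number used in meta-training. Cao et al. (2020) explained this through an accuracy bound in which $k$ reweights the within-class variance. They hypothesized that fewer shots favour fewer intrinsic dimensions. They also proposed a projection, the Embedding Space Transformation (EST), so that one model could serve all shot numbers.

Their analysis suggests that different shot numbers need different embeddings, but a sufficient condition for accuracy cannot prove this. The average of a heavy-tailed feature can settle near different values at different sample sizes, so a nonlinear embedding can in effect sense $k$. An impossibility theorem must cover such embeddings. We make three contributions.

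- We prove an inequality between the few-shot and many-shot errors of an arbitrary embedding (Theorem 1). For power-law spectra it is sharp, and EST is asymptotically optimal among all embeddings (Corollary 1).
- With no distributional assumption, we show that an excess error with finite area on a logarithmic shot axis forces the Bayes rule to be an exact nearest-mean rule (Theorem 2). For Gaussian classes this is possible if and only if the between-class covariance has finite rank (Theorem 3).
- We merge any sequence of bounded embeddings into one that hands over from each to the next as $k$ grows (Theorem 4).

For example, let the $i$-th ratio of between-class to within-class variance be $i^{-2/3}$. Choosing the EST dimension separately for each $k$ gives error $e^{-c\sqrt k}$. The best rate for a fixed embedding is $(\log k)^{-1+o(1)}$.

## 2 Background

### 2.1 Problem setup

A *task distribution* consists of a law $\tau$ on classes and class-conditional laws $P_c$ on a standard Borel space $\mathcal X$. A $k$-shot episode draws independent classes $a,b\sim\tau$. It then independently draws supports $X_1,\dots,X_k\sim P_a$ and $X'_1,\dots,X'_k\sim P_b$, and queries $x\sim P_a$ and $y\sim P_b$.

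We treat two classes. The $N$-way error of a ProtoNet lies between its two-way error and $N-1$ times that error. Logarithms are natural.

### 2.2 Meta-learning setup

An *embedding* is any measurable map $\phi$ into a separable real Hilbert space. It may be randomized: each sample carries an independent continuous random *tag*, which we regard as part of the sample.

The embedding may depend on $\tau$ in any way, but the same $\phi$ must be used for every $k$. Our lower bounds therefore hold for every embedding architecture, loss and training schedule, including training on mixed shots.

### 2.3 Prototypical Networks

The prototypes are $\bar\phi_a=\frac1k\sum_n\phi(X_n)$ and $\bar\phi_b=\frac1k\sum_n\phi(X_n')$. A query is classified by the sign of
$$\alpha(x)=\|\phi(x)-\bar\phi_b\|^2-\|\phi(x)-\bar\phi_a\|^2 .$$
Let $\ell(u)=\mathbf 1\{u<0\}+\frac12\mathbf 1\{u=0\}$. The *error* is $e_k=\mathbb E\,\ell(\alpha(x))$.

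The Bayes error with known classes is $e^*=\frac12\mathbb E(P_a\wedge P_b)(\mathcal X)$. Write $P_a=P_a\wedge P_b+\nu_{ab}$, where $\nu_{ab}=(P_a-P_b)_+$. Exchanging the classes negates $\alpha$, and $\ell(u)+\ell(-u)=1$. Hence
$$e_k-e^*=\mathbb E_{a,b}\,\mathcal E_k(a,b),\qquad \mathcal E_k(a,b)=\mathbb E_{\rm supports}\int\ell(\alpha)\,d\nu_{ab}. \tag{1}$$

## 3 Analysis and proposed method

We first give lower bounds, for a finite range of shots and then for all shots. The construction follows.

### 3.1 Relating many-shot error to the area under the learning curve

**Definitions:** The *ranking error* is $r_k=\Pr(\alpha(x)\le\alpha(y))$. In the absence of ties it equals one minus the expected AUC. For a horizon $K\ge2$, put
$$A_K=\sum_{k\le K}\frac{r_k}{k},\qquad r_K^*=\max_{K/2<k\le K}r_k .$$

*Remark.* $A_K$ is the area under the learning curve plotted against $\log k$. Thus $A_K/\log K$ is asymptotically an average error in which each doubling of $k$ has equal weight.

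**Modelling assumptions:** A *Gaussian task distribution* has finitely or countably many coordinates, with
$$P_c=\mathcal N(\mu_c,I),\qquad \mu_c\sim\mathcal N(0,\operatorname{diag}(\lambda_i)),\qquad \lambda_1\ge\lambda_2\ge\dots\ge0 .$$
This is the common-covariance model of Cao et al. with Gaussian class means, written in whitened coordinates. The $\lambda_i$ are the eigenvalues of their $\Sigma_c^{-1}\Sigma$. One may think of $x$ as a backbone feature and of $\phi$ as any transformation of it. We assume nothing about the law of $\phi(x)$. Let
$$s_D=\sum_{i\le D}\lambda_i,\qquad \delta_D^2=\sum_{i>D}\lambda_i^2 .$$

Two auxiliary results come first. Comparing two queries removes the prototype norms and leaves a random walk.

**Proposition 1.** *Let $Z_k=\sum_{n\le k}\langle\phi(x)-\phi(y),\phi(X_n)-\phi(X'_n)\rangle$. Then $\alpha(x)-\alpha(y)=2Z_k/k$, and*
$$\mathbf 1\{Z_k\le0\}\le\ell(\alpha(x))+\ell(-\alpha(y)). \tag{2}$$
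*In particular, $r_k=\Pr(Z_k\le0)\le2e_k$.*

This follows by expanding the squares and using that $\ell$ is nonincreasing.

In general, $K$ samples can detect a mean shift of order $K^{-1/2}$. The next lemma shows that a walk with small area $A$ barely responds to shifts below $e^{-A}/\sqrt{\log K}$, whatever function defines its steps.

**Lemma 1.** *Let $h\in\ell^2$. For $u\in[0,1]$, let $W_1,W_2,\dots$ be i.i.d. $\mathcal N(m+uh,I)$, with independent tags. For a measurable real function $f$, put*
$$r_k(u)=\Pr\Big(\sum_{n\le k}f(W_n)\le0\Big),\qquad A(u)=\sum_{k\le K}\frac{r_k(u)}k .$$
*If $\kappa=\|h\|(1+10\sqrt{\log K})\,e^{A(0)}<1$, then*
$$\sum_{k\le K}\frac{|r_k(1)-r_k(0)|}{k}\le-\log(1-\kappa).$$

The proof is in Appendix A.1. We can now state the trade-off.

**Theorem 1.** *Consider any embedding and any Gaussian task distribution. Let $K\ge2$ and $\theta\in(0,1)$, and let $D$ satisfy $0<\delta_D<\infty$. Then*
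$$A_K\le(1-\theta)\log\frac{\sqrt\theta}{500\,\delta_D\sqrt{\log K}} \quad\Longrightarrow\quad r_K^*\ge\exp\Big(-\frac{4(s_D+1)}\theta\Big).$$

*Proof.* Suppose that the hypothesis holds and the conclusion fails. Then $r^*_K\le e^{-4/\theta}\le\theta/32$.

For $\omega=(x,y,\mu,\mu')$, let $r_k(\omega)$ be the probability that $Z_k\le0$ when the queries are $x,y$ and the supports are drawn with means $\mu,\mu'$. Let $\mathbb P$ be the law of $(x,y,\mu_a,\mu_b)$, and let $\mathbb Q$ be the law of $(x,y,\mu_b,\mu_a)$. Exchanging the supports negates $Z_k$, so
$$\mathbb E_{\mathbb P}\,r_k(\omega)=r_k,\qquad \mathbb E_{\mathbb Q}[1-r_k(\omega)]\le r_k. \tag{3}$$

*A small shift exchanges the classes on the weak coordinates.* Put $\rho_i=\lambda_i/(1+\lambda_i)$. Under both laws, the query coordinates are independent $\mathcal N(0,1+\lambda_i)$ variables. Given the queries, $\mathbb P$ has independent coordinates
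$$\mu_i\sim\mathcal N(\rho_ix_i,\rho_i),\qquad \mu'_i\sim\mathcal N(\rho_iy_i,\rho_i).$$
Under $\mathbb Q$, these two conditional means are exchanged.

Let $v_i=\rho_i(y_i-x_i)\mathbf 1\{i>D\}$ and $h=(v,-v)$. Let $\mathbb M$ be the law of $\tilde\omega=(x,y,\mu+v,\mu'-v)$ when $\omega\sim\mathbb P$. It agrees with $\mathbb P$ on the first $D$ coordinates and with $\mathbb Q$ on the others. Therefore
$$\mathbb E\|h\|^2=4\sum_{i>D}\frac{\lambda_i^2}{1+\lambda_i}\le4\delta_D^2,\qquad \mathrm{KL}(\mathbb M\|\mathbb Q)=\sum_{i\le D}\rho_i\,\mathbb E(x_i-y_i)^2=2s_D .$$

*The classifier often fails to notice the shift.* Let
$$A(\omega)=\sum_{k\le K}\frac{r_k(\omega)}k,\qquad B(\omega)=\sum_{K/2<k\le K}\frac{r_k(\omega)}k .$$
The weights in $B$ sum to a number in $[\frac12,1]$. By Markov's inequality, the conditions
$$A(\omega)\le\frac{A_K}{1-\theta},\qquad \|h\|\le\frac{4\delta_D}{\sqrt\theta},\qquad B(\omega)\le\frac18$$
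fail with $\mathbb P$-probabilities at most $1-\theta$, $\theta/4$ and $\theta/4$. So all three hold with probability at least $\theta/2$.

When they hold, apply Lemma 1 to $W_n=(X_n,X'_n)$. The step function depends only on the queries, which the shift leaves unchanged. The hypothesis gives
$$\kappa\le\frac{4(1+10\sqrt{\log K})}{500\sqrt{\log K}}<\frac1{10}.$$
Hence $B(\tilde\omega)\le\frac18-\log0.9<\frac14$. The event $G=\{B\le\frac14\}$ therefore has $\mathbb M(G)\ge\theta/2$.

*Under $\mathbb Q$ this causes errors.* The data-processing inequality gives $\mathrm{KL}(\mathbb M\|\mathbb Q)\ge\mathbb M(G)\log(1/\mathbb Q(G))-\log2$. Together with (3), this yields
$$r_K^*\ \ge\ \mathbb E_{\mathbb Q}\sum_{K/2<k\le K}\frac{1-r_k(\omega)}k\ \ge\ \frac{\mathbb Q(G)}4\ \ge\ \frac14\exp\Big(-\frac{4s_D+2\log2}{\theta}\Big).$$
The right side exceeds $\exp(-4(s_D+1)/\theta)$, a contradiction. ∎

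The proof gives two further conclusions.

1. It applies to any rule that thresholds $\sum_n(S(x,X_n)-S(x,X'_n))$ for a fixed similarity $S$. The threshold may depend on $k$ and on the whole support set. This covers Matching Networks without context embeddings (Vinyals et al., 2016) and bias-corrected prototypes.
2. The first $D$ coordinates enter only through the divergence $2s_D$. Their class means may have any law of total variance $s_D$, independent of the remaining coordinates.

### 3.2 Interpretation in terms of dimension

In our coordinates, EST is the projection $\phi_D(x)=(x_1,\dots,x_D)$. A routine computation (Appendix A.2) bounds its learning curve.

**Proposition 2.** *If $0<\lambda_1\le1$, then $\phi_D$ has $r_k\le\frac12$ and*
$$e_k\le\exp\Big(-\frac{s_D}{200}\min\Big\{1,\frac{ks_D}{D}\Big\}\Big).$$

Take $\lambda_i=i^{-p}$ with $\frac12<p<1$. The bound starts to fall at $k\asymp D/s_D^2\asymp\delta_D^{-2}$. The area up to that point is at most $\log(1/\delta_D)+O(1)$, and the final error exponent is of order $s_D$.

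These are the two quantities in Theorem 1. An embedding with appreciably less area cannot reach an error exponent of larger order. Every embedding is thus constrained as if it had chosen a dimension, which is an operational form of the intrinsic-dimension hypothesis of Cao et al.

### 3.3 Serving all shot numbers at once

We now drop the Gaussian assumption and ask when the excess error can have finite total area. The next lemma is proved in Appendix A.3.

**Lemma 2.** *Let $V_n$ be i.i.d. in a separable Hilbert space, and let $Y_k=\|V_1+\dots+V_k\|/k$. If $\sum_k\Pr(|Y_k-c_k|>R)/k<\infty$ for some $R$ and some real numbers $c_k$, then $\mathbb E\|V_1\|<\infty$.*

**Theorem 2.** *Suppose that $\sum_k(e_k-e^*)/k<\infty$. For almost every pair with $P_a\ne P_b$, the embedding is integrable under both classes. Put $m_c=\mathbb E_c\phi$ and $\alpha_\infty(x)=\|\phi(x)-m_b\|^2-\|\phi(x)-m_a\|^2$. Then, for $\nu_{ab}\otimes\nu_{ba}$-almost every $(x,y)$,*
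$$\alpha_\infty(x)\ge0\ge\alpha_\infty(y)\qquad\text{and}\qquad\alpha_\infty(x)>\alpha_\infty(y). \tag{4}$$
*Thus the nearest-mean rule, with ties given to a suitable class, is exactly Bayes optimal.*

*Proof.* Put $\varepsilon_k=\mathcal E_k(a,b)+\mathcal E_k(b,a)$. By (1), $\sum\varepsilon_k/k<\infty$ for almost every pair. The measures $\nu_{ab}$ and $\nu_{ba}$ have the same mass $v>0$. Choose $R$ so that each gives mass at least $v/2$ to $\{\|\phi\|\le R\}$.

If the two prototype norms differ by more than $2R$, this whole set is assigned to one class. Hence
$$\Pr\big(\big|\|\bar\phi_a\|-\|\bar\phi_b\|\big|>2R\big)\le2\varepsilon_k/v .$$
The norms are independent, so either can be replaced in this bound by a suitable constant. Lemma 2 gives integrability.

The prototypes therefore converge almost surely to $m_a$ and $m_b$. Fatou's lemma, along a subsequence with $\varepsilon_k\to0$, gives the first part of (4).

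Integrating (2) gives
$$\iint\Pr(Z_k\le0\mid a,b,x,y)\,d\nu_{ab}(x)\,d\nu_{ba}(y)\le v\varepsilon_k .$$
So $\sum_k\Pr(Z_k\le0\mid a,b,x,y)/k<\infty$ almost everywhere. For a walk with integrable steps, this series converges if and only if the mean step is positive (Spitzer, 1956; Feller, 1971, §XII.7). Here the mean step is $(\alpha_\infty(x)-\alpha_\infty(y))/2$. ∎

In the Gaussian model we can decide when (4) is possible. The proof is in Appendix A.4.

**Theorem 3.** *A Gaussian task distribution admits an embedding with $\sum_k(e_k-e^*)/k<\infty$ if and only if only finitely many $\lambda_i$ are positive. Otherwise, every embedding satisfies*
$$e_k-e^*\ge\frac1{\log k\,(\log\log k)^2}\qquad\text{for infinitely many }k .$$

### 3.4 Reconciling shot numbers through a random transformation

Let $\psi_1,\psi_2,\dots$ be embeddings with $\|\psi_j\|\le1$, intended for increasing shot numbers. Choose target margins $1\ge\gamma_1\ge\gamma_2\ge\dots>0$. We concatenate the embeddings and use rare, large weights to cancel each in turn.

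Put $L_j=2^j/\gamma_j$. Let $\vartheta_j(t)$ equal $0$ for $t\le L_j$, equal $\pi$ for $t\ge L_{j+1}$, and be linear in between. Define
$$z_j(t)=\frac{1+e^{\mathrm i\vartheta_j(t)}}2,\qquad w_j(t)=1+e^tz_j'(t),\qquad \phi(x,t)=\big(2^{-j/2}w_j(t)\psi_j(x)\big)_{j\ge1}. \tag{5}$$
Here $t\sim\mathrm{Exp}(1)$ is a tag, independent of any randomness in the $\psi_j$. Complex coordinates are read as pairs of real ones. At most one $w_j(t)$ differs from $1$, so $\phi$ has finite norm.

With $k$ samples, tags much above $\log k$ are absent. The prototype in block $j$ is then multiplied by about $z_j(\log k)$. The identity $\operatorname{Re}z_j=|z_j|^2$ scales the linear and quadratic parts of the squared distance equally.

For $m_{j,c}=\mathbb E_c\psi_j$, define the margin
$$M_j(x)=\|\psi_j(x)-m_{j,b}\|^2-\|\psi_j(x)-m_{j,a}\|^2 .$$

**Theorem 4.** *There is an absolute constant $C$ such that, for every task distribution and whenever $\log k\ge2^j/\gamma_j$, the embedding (5) satisfies*
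$$e_k-e^*\le\mathbb E_{a,b}\,\nu_{ab}\{x: M_i(x)<\gamma_i\text{ for some }i\ge j\}+C2^{-j}.$$

The proof is in Appendix A.5. Since $\mathbb Ew_j=0$, every class has mean zero under $\phi$. Accuracy bounds based on between-class variance are therefore vacuous for this embedding.

## 4 Consequences and results

### 4.1 The optimal trade-off for power-law spectra

Let $\lambda_i=i^{-p}$ with $\frac12<p<1$, so that $s_D\asymp D^{1-p}$ and $\delta_D\asymp D^{1/2-p}$. By Proposition 2, choosing $D=\lceil k^{1/p}\rceil$ separately for each $k$ gives
$$e_k\le\exp(-ck^{(1-p)/p}).$$
This curve has bounded area. A fixed embedding behaves differently.

**Corollary 1.** *Fix $0<\beta<(1-p)/p$. Let $\mathcal F_K$ be the set of all embeddings with $e_k\le\exp(-K^\beta)$ for $K/2<k\le K$. Then*
$$\lim_{K\to\infty}\ \inf_{\phi\in\mathcal F_K}\frac{A_K}{\log K}=\frac{(2p-1)\beta}{2(1-p)},$$
*and EST attains the limit. The corresponding optimum for the classification error lies asymptotically between half this value and this value.*

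*Proof.* Fix $\theta$, and take the largest $D$ with $4(s_D+1)/\theta<K^\beta-\log2$. Then $D\asymp K^{\beta/(1-p)}$. The conclusion of Theorem 1 fails on $\mathcal F_K$, so
$$A_K\ge(1-\theta)(p-\tfrac12)\log D-O(\log\log K).$$
Let $K\to\infty$ and then $\theta\to0$.

Conversely, take the smallest $D$ with $s_D\ge200K^\beta$. Then $D/s_D=o(K)$, so $\phi_D\in\mathcal F_K$ for large $K$. With $k_0=D/s_D^2\asymp D^{2p-1}$, Proposition 2 gives
$$r_k\le\min\big\{\tfrac12,\ 2e^{-k/(200k_0)}+2e^{-K^\beta}\big\}.$$
Hence $A_K\le\frac12\log k_0+O(1)$, as required.

The same upper bound holds for $e_k$, since $e_k\le\frac12$ for $\phi_D$ (Appendix A.2). The lower bound for $e_k$ follows from $r_k\le2e_k$. ∎

### 4.2 A constant gap in finite dimension

**Corollary 2.** *For each $\eta\in(0,\frac14)$ there is $c_\eta>0$ such that, for all large $K$, some finite-dimensional Gaussian task distribution has the following properties.*

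- *One projection has $e_k\le\eta$ for all $k$. Another has $e_k\le K^{-1/200}$ for all $k>K/2$.*
- *Every embedding satisfies $\frac1{\log K}\sum_{k\le K}e_k/k\ge\frac14-\eta$ or $\max_{K/2<k\le K}e_k\ge c_\eta$.*

*Proof.* Take $D=\lceil200\log(1/\eta)\rceil$ eigenvalues equal to $1$, followed by $K$ eigenvalues equal to $(\log K)/K$. Apply Proposition 2 to $\phi_D$ and $\phi_{D+K}$. Then apply Theorem 1 with $\theta=\eta$ and $\delta_D=(\log K)/\sqrt K$, and use $r_k\le2e_k$. ∎

### 4.3 The best rate of a fixed embedding

**Corollary 3.** *For $\lambda_i=i^{-p}$ with $0<p<1$, some embedding has*
$$e_k=O\Big(\frac{(\log\log k)^{8/(1-p)}}{\log k}\Big).$$
*By Theorem 3, this is optimal up to the power of $\log\log k$.*

*Proof.* Since $\sum\lambda_i=\infty$, independent classes are almost surely mutually singular, and $e^*=0$. Let $\psi=D^{-4}\phi_D\mathbf 1\{\|\phi_D\|\le D^4\}$.

Outside an event of probability $Ce^{-cD}$, the first $D$ coordinates of each of $x,\mu_a,\mu_b$ have norm at most $D$. For either class we then have
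$$\|D^4\mathbb E_c\psi-\mathbb E_c\phi_D\|\le D^{-4}\mathbb E_c\|\phi_D\|^2\le2D^{-2}.$$
So $D^8$ times the margin of $\psi$ is within $O(1/D)$ of the margin of $\phi_D$. By (6) below, with $k=\infty$ and $t=1/8$, the latter is below $2$ with probability at most $e^{1/4-s_D/16}$.

Take $D_j=\lceil C'j^{1/(1-p)}\rceil$ with $C'$ large, and $\gamma_j=D_j^{-8}$. Then $\Pr(M_j<\gamma_j)\le2^{-j}$. Apply Theorem 4 with the largest $j$ such that $2^jD_j^8\le\log k$. ∎

### 4.4 One embedding for every task distribution

**Corollary 4.** *There is a randomized embedding, depending only on $\mathcal X$, such that $e_k\to e^*$ for every task distribution.*

*Proof.* Take nested partitions that generate the Borel sets, the $j$-th having at most $2^j$ cells. Let $C_j(x)$ be the cell of $x$, and let $\chi_j(x)$ be its one-hot code.

Put $\psi_j=v_j\chi_j$. The random scalar $v_j$ equals $2^{-j-1}$ with probability $1-2^{-j}$, and otherwise equals $16^{-j}-(1-2^{-j})/2$. Thus $|v_j|\le1$ and $\zeta_j:=\mathbb Ev_j=32^{-j}$. When the query draws the first value,
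$$M_j(x)\ge2^{-j}\zeta_j\,(P_a-P_b)(C_j(x))-\zeta_j^2 .$$

Consider $\nu_{ab}$-almost any query. By Borel–Cantelli, for all large $j$ it draws the first value and has $(P_a+P_b)(C_j(x))\ge4^{-j}$. By martingale convergence, the ratio $(P_a-P_b)(C_j(x))/(P_a+P_b)(C_j(x))$ has a positive limit.

Eventually, therefore, $(P_a-P_b)(C_j(x))\ge8^{-j}$ and $M_j(x)\ge\zeta_j^2$. With $\gamma_j=\zeta_j^2$, both terms in Theorem 4 tend to zero. ∎

## 5 Related work

**Shot robustness:** Snell et al. (2017) observed the benefit of matching training and test shots. Besides EST, proposed remedies include mixed-shot training (Boney & Ilin, 2017), shot-free class models (Ravichandran et al., 2019) and cosine classifiers (Wertheimer et al., 2022). We know of no earlier lower bound on shot mismatch that holds for all embeddings.

**Analysis of prototype classifiers:** Hou & Sato (2022) remove the Gaussian assumption from the bound of Cao et al. Galanti et al. (2022) and Sorscher et al. (2022) relate few-shot error to the geometry of given features. Fan & Fan (2008) study the accumulation of noise over weak coordinates, the effect seen in Proposition 2. These works analyse a given representation or a linear selection of features. Our lower bounds range over all representations and couple different shot numbers.

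**Rules without a bandwidth:** Devroye et al. (1998) proved consistency of the parameter-free Hilbert kernel for inputs with a density. Mitra & Sire (2021) showed that its regression risk is of order $1/\log n$. Our construction borrows its mechanism of spreading weight thinly over many scales. Their rate concerns that kernel and its changes of coordinates. An older analogue of our trade-off is Ziv's (1970) result on analog modulation that is held fixed as the noise level varies.

**Probabilistic tools:** Lemma 1 rests on the fluctuation identity of Sparre Andersen (1954). Lemma 2 combines a near-subadditivity argument in the style of de Bruijn & Erdős (1952) with the symmetrization used in converse laws of large numbers (Baum & Katz, 1965).

## 6 Conclusion and future work

Shot mismatch is a limitation of averaging a fixed embedding, and it persists with unlimited data and capacity. For power-law Gaussian classes, EST makes the asymptotically best compromise in the sense of Corollary 1. Letting its dimension depend on $k$ avoids the compromise.

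The results have limits. The constants are too large to give numerical predictions at ten shots. The exact constant in Corollary 1 concerns the ranking error, and a factor of two remains for the classification error. The construction (5) is randomized and infinite-dimensional. Finally, the lower bounds do not cover cosine classifiers that normalize each prototype after averaging, and we do not know whether these obey the same trade-off.

## A Appendix: Derivation details

### A.1 Proof of Lemma 1

Fix $u$, and write $Z_k=\sum_{n\le k}f(W_n)$, with $Z_0=0$. Let $J$ count the times $k\le K$ at which $\mathbf 1\{Z_k\le0\}\ne\mathbf 1\{Z_{k-1}\le0\}$.

*The area controls $J$.* For any real random walk and $0<q<1$, the Sparre Andersen identity (Feller, 1971, §XII.7) states that
$$\sum_{n\ge0}q^n\Pr(Z_1>0,\dots,Z_n>0)=\exp\Big(\sum_{k\ge1}\frac{q^k}k\Pr(Z_k>0)\Big).$$
Take $q=e^{-1/K}$ and an independent time $T$ with $\Pr(T\ge n)=q^n$. Multiplying the identity by $1-q$ gives
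$$P_+:=\Pr(Z_n>0\text{ for }1\le n\le T)=\exp\Big(-\sum_{k\ge1}\frac{q^kr_k(u)}k\Big)\ge e^{-A(u)-1/4}.$$
Here we used $\sum_{k>K}q^k/k\le\int_1^\infty e^{-v}v^{-1}dv<\frac14$.

Let $U_k=\{Z_{k-1}\le0<Z_k\}$. The events
$$U_k\cap\{T\ge k\}\cap\{Z_n>Z_k\text{ for }k<n\le T\}$$
are disjoint and have probabilities $\Pr(U_k)q^kP_+$. Hence $\sum_{k\le K}\Pr(U_k)\le e/P_+$. There are at most as many downward crossings as upward ones, so
$$\mathbb EJ\le2e^{5/4}e^{A(u)}\le7e^{A(u)} .$$

*The crossings control the derivative.* Let $g_n=\langle h,W_n-m-uh\rangle\sim\mathcal N(0,\|h\|^2)$. The Cameron–Martin formula shows that $r_k$ is smooth, with $r_k'(u)=\mathbb E[\mathbf 1\{Z_k\le0\}\sum_{n\le k}g_n]$. The steps are exchangeable, and $g_k$ is centred and independent of $Z_{k-1}$. Therefore
$$\frac{r_k'(u)}k=\mathbb E\big[g_k\big(\mathbf 1\{Z_k\le0\}-\mathbf 1\{Z_{k-1}\le0\}\big)\big].$$
Put $L=\sqrt{2\log K}$. A standard Gaussian $g$ has $\mathbb E(|g|-L)_+\le e^{-L^2/2}=1/K$. Splitting $|g_k|$ at $L\|h\|$ gives
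$$\sum_{k\le K}\frac{|r'_k(u)|}k\le\|h\|(L\,\mathbb EJ+1)\le\|h\|(1+10\sqrt{\log K})e^{A(u)} .$$

Let $V(u)$ be the integral of the left side from $0$ to $u$. Since $A(u)\le A(0)+V(u)$, we have $V'\le\kappa e^V$. Thus $1-e^{-V(1)}\le\kappa$, which proves the lemma. ∎

### A.2 Proof of Proposition 2

We have $\alpha(x)=\langle U,V\rangle$, where $U=\bar\phi_a-\bar\phi_b$ and $V=2\phi_D(x)-\bar\phi_a-\bar\phi_b$. The pairs $(U_i,V_i)$ are independent centred Gaussians, with covariance $2\lambda_i$ and variances $2\lambda_i+2/k$ and $2\lambda_i+4+2/k$. For $0\le t\le1/8$,
$$\begin{aligned}(\mathbb Ee^{-tU_iV_i})^{-2}&=(1+2t\lambda_i)^2-t^2\operatorname{Var}U_i\operatorname{Var}V_i\\&\ge1+4t\lambda_i-t^2(16\lambda_i+12/k)\\&\ge(1+2t\lambda_i)(1-12t^2/k)\ \ge\ e^{t\lambda_i-24t^2/k}.\end{aligned}$$
Consequently
$$\mathbb Ee^{-t\alpha(x)}\le\exp(-ts_D/2+12t^2D/k). \tag{6}$$
The choice $t=\frac1{48}\min\{1,ks_D/D\}$ gives the exponential bound.

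Given $U$, both $\langle U,V\rangle$ and $\langle U,\phi_D(x)-\phi_D(y)\rangle$ are almost surely nondegenerate Gaussians. Their conditional means are nonnegative combinations of the $U_i^2$. Hence $e_k\le\frac12$ and $r_k\le\frac12$. ∎

### A.3 Proof of Lemma 2

Write $\varepsilon_k=\Pr(|Y_k-c_k|>R)$. For $v$ uniform on $[1,2)$, put $k_j=\lfloor v2^j\rfloor$ and $\eta_j=\varepsilon_{k_j}+\varepsilon_{k_j+1}$. Then $\mathbb E\sum_j\eta_j\le4\sum_k\varepsilon_k/k$. Fix a $v$ with $\sum_j\eta_j<\infty$.

Let $I_j=\{k_j,k_j+1\}$. Every $n\in I_{j+1}$ equals $k+l$ for some $k,l\in I_j$. The triangle inequality gives $nY_n\le kY_k+lY_l'$, where $Y'_l$ uses the last $l$ samples.

Let $\tilde Y_k$ be $Y_k$ clipped to $[c_k-R,c_k+R]$. The variable
$$\tilde Y_n-\frac{k\tilde Y_k+l\tilde Y_l'}n$$
ranges over an interval of length $4R$. It is nonpositive outside an event of probability $\eta_{j+1}+2\eta_j$. For large $j$ this probability is below $1$, so the variable never exceeds $4R$. Taking expectations,
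$$\max_{n\in I_{j+1}}\mathbb E\tilde Y_n\le\max_{k\in I_j}\mathbb E\tilde Y_k+4R(\eta_{j+1}+2\eta_j).$$
Thus $c_{k_j}$ is bounded above, and $\Pr(Y_{k_j}>C)\le\eta_j$ for some $C>0$.

Let $\hat V_n$ be the difference of $V_n$ and an independent copy. Lévy's inequality for independent symmetric vectors (Ledoux & Talagrand, 1991, Proposition 2.3) gives
$$\Pr\Big(\max_{n\le k_j}\|\hat V_n\|>2Ck_j\Big)\le2\Pr\Big(\Big\|\sum_{n\le k_j}\hat V_n\Big\|>2Ck_j\Big)\le4\eta_j .$$
Hence $k_j\Pr(\|\hat V_1\|>2Ck_j)\le8\eta_j$ for large $j$. Summing over $j$ gives $\mathbb E\|\hat V_1\|<\infty$, and Fubini's theorem gives $\mathbb E\|V_1\|<\infty$. ∎

### A.4 Proof of Theorem 3

Suppose first that the rank is $D<\infty$. Then $\phi_D$ gives the plug-in rule for the two Gaussian densities. The quantity $\mathcal E_k(a,b)$ is at most the sum of their expected $L^1$ estimation errors, hence at most $2\sqrt{D/k}$. So the series converges.

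Now let all $\lambda_i>0$, and suppose that the series converges. By Theorem 2, $m(\mu)=\mathbb E_\mu\phi$ exists almost surely, and it is not almost surely constant. Put $d(x,\mu)=\|\phi(x)-m(\mu)\|^2$.

**Case 1: $\sum\lambda_i=\infty$.** Independent classes are almost surely mutually singular, so $\nu_{ab}=P_a$. Let $F$ be the support of the law of $m(\mu)$. By (4) and Fubini's theorem, for almost every $\mu$ and $P_\mu$-almost every $x$,
$$d(x,\mu)=\operatorname{dist}(\phi(x),F)^2 .$$
Obtain $\tilde\mu$ by resampling finitely many specified coordinates of $\mu$. The laws $P_\mu$ and $P_{\tilde\mu}$ are equivalent, so $d(x,\tilde\mu)-d(x,\mu)=0$ for $P_\mu$-almost every $x$.

This difference is affine in $\phi(x)$, and its $P_\mu$-mean is $\|m(\mu)-m(\tilde\mu)\|^2$. Hence $m(\mu)=m(\tilde\mu)$ almost surely. Kolmogorov's zero–one law makes $m$ constant, a contradiction.

**Case 2: $\sum\lambda_i<\infty$.** Now $P_\mu$ is almost surely equivalent to $P_0=\mathcal N(0,I)$, with log density $g(x,\mu)=\sum_i(x_i\mu_i-\mu_i^2/2)$. By (4), for $P_0$-almost every $x$ and almost every pair $\mu,\mu'$,
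$$g(x,\mu)>g(x,\mu')\ \Longrightarrow\ d(x,\mu)\le d(x,\mu').$$
The joint law of $(g(x,\mu),d(x,\mu))$ therefore has monotone support. Such a set is a graph except over countably many points. Since $g(x,\mu)$ has no atoms, $d(x,\mu)$ is almost surely a function of $g(x,\mu)$.

Fix two such queries $x,y$ for which no nontrivial linear combination of their coordinate sequences lies in $\ell^2$. Almost every pair qualifies. Let $f(\xi)$ be the average of $\langle\phi(x)-\phi(y),\phi(\xi)\rangle$ over the tag of $\xi$. Then
$$\mathbb E_\mu f=\tfrac12\big(d(y,\mu)-d(x,\mu)\big)+\text{constant}. \tag{7}$$

The finitely supported vectors orthogonal to both $x$ and $y$ are dense in $\ell^2$. Indeed, any element of $\ell^2$ annihilating them is a combination of $x$ and $y$, and so is zero. Choose an orthonormal basis $(v_n)$ among these vectors.

Let $O$ be the reflection exchanging two basis vectors. It acts on finitely many coordinates. It preserves $P_0$, the null sets of $\tau$, and the functions $g(x,\cdot)$ and $g(y,\cdot)$. By (7),
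$$\mathbb E_\mu(f\circ O-f)=0\qquad\text{for almost every }\mu .$$
Fix $D$, hold $\mu_{>D}$ fixed, and vary $\mu_{\le D}$. Uniqueness of Laplace transforms gives $\mathbb E_\mu[f\circ O-f\mid\xi_{\le D}]=0$ for almost every $\mu$. Letting $D\to\infty$ shows that $f\circ O=f$ almost everywhere.

Under $P_0$, the variables $\langle\xi,v_n\rangle$ are i.i.d. and generate the $\sigma$-field up to null sets. We have shown that $f$ is invariant under their transpositions. By the Hewitt–Savage law, $f$ is constant. Thus $\langle\phi(x)-\phi(y),m(\mu)-m(\mu')\rangle=0$ almost everywhere, which contradicts the strict inequality in (4).

The last assertion follows because $\sum_{k\ge3}1/(k\log k\,(\log\log k)^2)$ converges. ∎

### A.5 Proof of Theorem 4

Throughout, $C$ denotes absolute constants. We have $L_{i+1}\ge2L_i$, and so $|z_i'|\le\pi/L_{i+1}\le1$.

Let $n$ be the largest index with $L_n\le\log k+n\log2$, and put $L=\log k+n\log2$. Then
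$$n\ge j,\qquad 2^n\le L_n\le L<L_{n+1},\qquad 1/k=2^ne^{-L}.$$
Fix $a,b$ and a query with $M_i(x)\ge\gamma_i$ for all $i\ge j$, leaving its exponential tag $t_0$ random. By (1), it suffices to show that $\Pr(\alpha(x)\le0)\le C2^{-n}$.

*Truncation.* Replace each support weight by $1+e^tz_i'(t)\mathbf 1\{t\le L\}$. This changes the episode with probability at most $2ke^{-L}=2^{1-n}$. The truncated weight has mean $z_i(L)$. Block $i$ of the prototype of class $c$ is then
$$2^{-i/2}\big(z_i(L)m_{i,c}+\xi_{i,c}\big),$$
where $\xi_{i,c}$ is centred. By Minkowski's inequality,
$$\sigma_i:=(\mathbb E\|\xi_{i,c}\|^2)^{1/2}\le2^{n/2}e^{-L/2}\Big(1+\frac{\pi e^{\min(L,L_{i+1})/2}}{L_{i+1}}\Big).$$
The function $e^{u/2}/u$ increases for $u\ge2$, and $L_{i+1}\le L/2$ when $i\le n-2$. Hence
$$\sigma_i\le\frac{C2^{n/2}}L\quad(i\ge n-1),\qquad \sigma_i\le C\sqrt L\,e^{-L/4}\le\frac C{L^3}\quad(i\le n-2). \tag{8}$$

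Except with probability $2^{-n}$, we have $t_0\le n\log2$. Condition on such a tag. Then $w_i(t_0)=1$ for $i\ge n-1$, because $L_i\ge2^{n-1}>n\log2$. For the other indices, $|w_i(t_0)|\le1+L$.

*Signal.* Set all $\xi_{i,c}$ to zero. Since $z_i(L)=0$ for $i<n$ and $\operatorname{Re}z_i=|z_i|^2$, the score becomes
$$\alpha^0=\sum_{i\ge n}2^{-i}|z_i(L)|^2M_i(x).$$
All terms are nonnegative. If $L\le(L_n+L_{n+1})/2$, then $|z_n(L)|^2\ge\frac12$, and term $n$ is at least $1/(2L_n)$. Otherwise $L_{n+1}\le2L$, and term $n+1$ is at least $1/L_{n+1}$. In both cases $\alpha^0\ge1/(2L)$.

*Noise.* The perturbation of one prototype changes the score by at most $R_1+R_2$, where
$$R_1=2\sum_i2^{-i}(|w_i(t_0)|+1)\|\xi_{i,c}\|,\qquad R_2=\sum_i2^{-i}\|\xi_{i,c}\|^2 .$$
By (8) and $2^n\le L$, we have $(\mathbb ER_1^2)^{1/2}\le C2^{-n/2}/L$ and $\mathbb ER_2\le C/L^2$. By Markov's inequality, each exceeds $1/(10L)$ with probability at most $C2^{-n}$. Outside these events for both classes,
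$$\alpha(x)\ge\frac1{2L}-\frac4{10L}>0 .$$
The discarded events have total probability at most $C2^{-n}$. ∎
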